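# Generalization for Every Metric Is Equivalent to Compression in Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm configurator tunes a solver on $m$ sampled instances, and the result is then used on new ones. Known problem-independent guarantees give sufficient conditions for this to work, such as stability. We give a necessary and sufficient condition. A configurator has vanishing generalization error for every bounded performance metric, uniformly over independent discrete instance distributions, if and only if it can be simulated exactly by a scheme that retains $o(m)$ instances and $o(m)$ bits in expectation. The decoder shares a random seed with the encoder and may know the distributions. This statement ranges over instances that need not be identically distributed. For black-box optimizers that see only the average of a real-valued objective, i.i.d. instances suffice.

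The main step is a structure theorem: any algorithm whose conditional mutual information is $K$ bits has such a scheme with $K+O(\log(K+2))$ instances and $O(K+1)$ bits. We also show that SMAC, with its greedy local search and racing left intact, compresses to $O(n\log N)$ bits when it tunes $n$ numerical parameters using at most $N$ random draws.

## 1 Introduction

Solvers for satisfiability and integer programming expose many parameters, and their speed depends heavily on how these are set. In *algorithm configuration* (AC), a configurator runs the solver on training instances $I_1,\dots,I_m$ and returns a configuration $\tilde\theta$. Popular configurators such as SMAC [2] treat the solver as a black box. They reuse the same instances for many adaptive decisions, on a landscape that may be arbitrarily discontinuous. Nevertheless, their output usually performs on new instances about as well as it did in training.

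Chen, Yao and Yin [1] asked why, and gave an answer based on stability for a modified SMAC. We study the general form of their question:

*Which configurators generalize with no assumption on the problem, and what do they have in common?*

We answer this for guarantees that hold for every bounded metric, including metrics other than the one being tuned. Every configurator with such a guarantee is a compression scheme.

### 1.1 Limitations of previous work

**Problem-dependent guarantees** bound the complexity of a particular parameterized algorithm [3, 4, 5]. They cover all configurators, but each solver needs its own structural analysis.

**Problem-independent guarantees** restrict the configurator instead. Liu et al. [6] use a union bound over a finite parameter space. Chen et al. [1] allow continuous parameters. They replace greedy search by Metropolis sampling, remove racing, and bound the total variation between the outputs on neighboring training sets. Harel et al. [7] bound the generalization error of Markovian training through its temperature. These arguments apply to every bounded metric, and they extend to independent instances with different distributions. Each gives only a sufficient condition.

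**General theory.** Generalization for every metric is known as *robust* or *post hoc* generalization [8]. It follows from differential privacy, from short descriptions, and from sample compression [8, 9, 10]. Steinke and Zakynthinou [11] unified these routes by showing that each bounds the *conditional mutual information* (CMI). This does not say whether other routes exist. Nissim et al. [12] showed that post hoc generalization on i.i.d. data is not even closed under composition.

The converses known to us are of two kinds.

- Learnability implies the existence of *some* compressing learner [13, 14], and several stability notions are equivalent after changing the algorithm [15]. These results do not describe the algorithm actually being run.
- A given algorithm can be simulated with roughly as many bits as its input–output mutual information [16, 17]. That quantity can be arbitrarily large when the output depends on a single instance. Conditional variants of this idea give the decoder access to a supersample containing the training set [19, 20].

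### 1.2 Our contributions

**Main results.** We prove a converse for each individual configurator. Table 1 compares it with earlier work.

**Theorem 1** (Informally, Theorem 5)**.** *Let $G$ be the worst-case generalization error of a configurator over all bounded metrics and all choices of $m$ independent discrete instance distributions. Let $\kappa m$ be the worst-case expected number of instances plus bits needed to simulate it exactly, with a shared seed and a decoder that knows the distributions. Up to logarithmic factors,*

$$G^2\lesssim\kappa\lesssim G .$$

Both ends of this range are attained. We prove three further results.

- On each fixed problem, an algorithm with CMI $K$ compresses to about $K$ instances and $O(K)$ bits (Theorem 6). To our knowledge, this is the first converse to the implication from compression to CMI in [11].
- For optimizers that see only the average of a real-valued objective, generalization on i.i.d. instances for every metric is already equivalent to compression (Theorem 8).
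- Generalization in the sense of Theorem 1 survives running several configurators with independent seeds on the same data (Corollary 9).

We also verify by an elementary argument that SMAC compresses without the modifications made in [1] (Proposition 10).

Table 1: A comparison with previous results.

| Reference | Object | Statement |
|---|---|---|
| Liu et al. [6] | Finite parameter space | Generalizes |
| Chen et al. [1] | Modified SMAC | Stable, hence generalizes |
| Cummings et al. [8] | A given algorithm | Compression ⇒ post hoc generalization |
| Steinke and Zakynthinou [11] | A given algorithm | Compression ⇒ small CMI ⇒ generalization |
| David et al. [14] | A hypothesis class | Learnable ⇔ some learner compresses |
| **Theorems 5 and 6** | **A given algorithm** | **Post hoc generalization on independent data ⇔ small CMI ⇔ distribution-dependent compression** |

**Our techniques.** We first show that a configurator with large CMI overfits on some problem. To find that problem, we freeze training instances one at a time until the remaining ones can be guessed from the output. This use of the chain rule resembles the area theorem in coding theory [21].

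We then fix the configurator's randomness with the Poisson representation of Li and El Gamal [17, 18]. Small CMI now means that the training sets producing a given output form a set that is hard to leave by resampling. Such a set must become dense once a few coordinates are fixed. This principle goes back to Bourgain [22], and the quantitative form we need is the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [23]. The fixed coordinates are the instances that the scheme retains.

### 1.3 Organization

Section 2 gives the definitions, Section 3 states the results, and Section 4 lists open questions. Appendix A proves the known tools we use. Appendix B proves our results. Appendix C contains examples on tightness and on the role of each assumption.

## 2 Preliminaries

### 2.1 Problem formulation

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\lesssim$ hides a universal constant. The symbol $\log$ denotes the base-2 logarithm. Entropy, mutual information $\mathsf I$ and the divergence $\mathsf{KL}$ are measured in bits.

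**Configurators.** The parameter space $\Theta$ is a standard Borel space, such as $[0,1]^n$. The *profile* of an instance is everything a configurator can observe about it, such as its features and the outcomes of runs. Profiles lie in an arbitrary set $\mathcal Y$. A *configurator* $\mathsf C$ assigns a probability distribution on $\Theta$ to each element of $\mathcal Y^m$. Its computation is unrestricted.

**Problems.** A *problem* $\mathcal P$ consists of a countable instance set $\mathcal I$, a profile for each instance, and distributions $\mathcal D_1,\dots,\mathcal D_m$ on $\mathcal I$. Different instances may share a profile. The training set $S=(I_1,\dots,I_m)$ has independent entries $I_i\sim\mathcal D_i$. This includes benchmark sets assembled from several generators. The problem is *i.i.d.* if all $\mathcal D_i$ are equal.

We write $\tilde\theta\sim\mathsf C(S)$ for the output on the profiles of $S$, and $S_J$ for the entries indexed by $J\subseteq[m]$. A *metric* is a measurable function $u:\Theta\times\mathcal I\to[0,1]$. Its training and test losses are

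$$\hat l(\theta)=\frac1m\sum_{i=1}^m u(\theta,I_i),\qquad l(\theta)=\frac1m\sum_{i=1}^m\mathbb E_{I\sim\mathcal D_i}[u(\theta,I)].$$

**Definition 2** (Generalization error)**.** Let

$$\mathsf{Gen}(\mathsf C)=\sup_{\mathcal P,\,u}\ \mathbb E\,\big|\hat l(\tilde\theta)-l(\tilde\theta)\big| .$$

Let $\mathsf{Gen}^{\rm iid}(\mathsf C)$ be the same supremum over i.i.d. problems.

If the instances are fair coins and $u$ is the value of the coin, the error is of order $m^{-1/2}$. Hence every configurator satisfies

$$\mathsf{Gen}(\mathsf C)\gtrsim m^{-1/2}.\tag{1}$$

### 2.2 Compression and conditional mutual information

**Definition 3** (Compression)**.** A *compression scheme* for $\mathsf C$ on $\mathcal P$ has three parts:

- a random seed $R$, independent of $S$;
- an encoder that maps $(S,R)$ to a set $J\subseteq[m]$ and an integer $a\ge1$;
- a decoder that maps $(J,S_J,a,R)$ to a configuration.

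For every training set $s$ of positive probability, the decoded configuration given $S=s$ must have law exactly $\mathsf C(s)$. The scheme uses $\mathbb E|J|$ *instances* and $\mathbb E\log a$ *bits*, and its *size* is their sum.

Let $\mathsf{Comp}(\mathsf C)$ be the supremum over problems of the infimum of the size.

Retaining every instance shows that $\mathsf{Comp}(\mathsf C)\le m$.

**Definition 4** (CMI [11])**.** Let $S^0,S^1$ be independent training sets and let $U$ be uniform on $\{0,1\}^m$. Let $S^U$ take its $i$-th entry from $S^{U_i}$, and let $\tilde\theta\sim\mathsf C(S^U)$. Then

$$\mathsf{CMI}(\mathsf C,\mathcal P)=\mathsf I(U;\tilde\theta\mid S^0,S^1).$$

## 3 Generalization Guarantees

### 3.1 The main theorem

**Theorem 5.** *For any configurator $\mathsf C$ on $m$ instances, put $G=\mathsf{Gen}(\mathsf C)$ and $\kappa=\min\{1,(\mathsf{Comp}(\mathsf C)+1)/m\}$. Then*

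$$G\lesssim\sqrt{\kappa\log(2/\kappa)}\qquad\text{and}\qquad\kappa\lesssim G\log(2/G).$$

*In particular, a sequence of configurators $\mathsf C_m$ satisfies $\mathsf{Gen}(\mathsf C_m)\to0$ if and only if $\mathsf{Comp}(\mathsf C_m)=o(m)$.*

The second inequality rests on the following theorem, which concerns one problem at a time.

**Theorem 6** (Structure theorem)**.** *Let $K=\mathsf{CMI}(\mathsf C,\mathcal P)$ and $\bar K=K+4\log(2K+21)+5$. Then $\mathsf C$ has a compression scheme on $\mathcal P$, in the sense of Definition 3, with*

$$\mathbb E|J|\le\bar K\qquad\text{and}\qquad\mathbb E\log a\le11\bar K .$$

**Remark 7.**

- Theorem 6 has no dependence on $m$, on the dimension, or on the entropy of an instance.
- Both inequalities of Theorem 5 are tight up to their logarithmic factors. The coefficient 1 of $K$ in the number of instances is optimal. See Appendix C.1.
- Theorem 5 becomes false if we test only the metric being tuned, or only i.i.d. problems, or require one decoder for all distributions. See Appendix C.2.
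- The scheme has a concrete meaning. Keep the retained instances, redraw all the others, and rerun the simulation with the same seed. The same configuration reappears with probability at least $2^{-11D}$, for a random variable $D$ with $\mathbb E D\le\bar K$.

*Proof sketch of Theorems 5 and 6.* The full argument is in Appendices B.1 to B.4.

*Step 1: From generalization to information.* Fix two candidate instances for each position, and freeze the choice in all but $v$ positions. Any rule for guessing the remaining choices defines a metric, so its average advantage is at most $2Gm/v$. The chain rule gives $K\le2Gm\ln(e/G)$.

*Step 2: Fixing the randomness.* One Poisson process simulates $\mathsf C$ on all training sets at once. For most $U$, the outcome on $S^U$ lies in a list of roughly $2^K$ candidates that does not depend on $U$.

*Step 3: Finding the retained instances.* Consider the training sets whose outcome stays unlikely after any $d$ of their instances are revealed. By small-set expansion, two such sets $S^U,S^{U'}$ rarely have the same outcome. The short list from Step 2 forces many collisions, so such training sets are rare when $d$ is much larger than $K$.

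*Step 4: Putting things together.* The first three steps bound $\kappa$ in terms of $G$. A union bound over the messages of the scheme gives the other direction. □

### 3.2 Black-box optimizers with i.i.d. instances

Many tuning methods see only the average objective. To model them, let profiles be bounded functions $\Theta\to\mathbb R$, with no prescribed range. An *optimizer* $\mathsf O$ assigns a distribution on $\Theta$ to each such function. It defines a configurator for every sample size:

$$\mathsf C_m(y_1,\dots,y_m)=\mathsf O\Big(\frac1m\sum_{i=1}^m y_i\Big).$$

For optimizers there is also a criterion that resembles shattering. Let $\sigma$ be uniform on $\{\pm1\}^d$ and define

$$\mathsf{Adv}_d=\sup\ \frac1d\sum_{i=1}^d\mathbb E[\sigma_i\gamma_i(\tilde\theta)],\qquad\tilde\theta\sim\mathsf O\Big(f+\sum_{i=1}^d\sigma_ig_i\Big).$$

The supremum is over bounded functions $f,g_1,\dots,g_d$ and measurable guesses $\gamma_i:\Theta\to\{\pm1\}$.

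**Theorem 8.** *For every optimizer, the following are equivalent:*

1. $\mathsf{Gen}^{\rm iid}(\mathsf C_m)\to0$;
2. $\mathsf{Adv}_d\to0$;
3. $\sup_{\mathcal P}\mathsf{CMI}(\mathsf C_m,\mathcal P)=o(m)$;
4. $\mathsf{Comp}(\mathsf C_m)=o(m)$;
5. $\mathsf{Gen}(\mathsf C_m)\to0$.

*Moreover, for all $m,r\ge1$,*

$$\mathsf{Comp}(\mathsf C_m)\lesssim m\cdot\mathsf{Gen}^{\rm iid}(\mathsf C_r)+r^2\log(2m).$$

If $\mathsf O$ is unaffected by increasing affine changes of the objective, as rank-based methods are, then $\mathsf{Gen}^{\rm iid}$ may be restricted here to profiles with values in $[0,1]$.

### 3.3 Practical configurators

Practitioners often run several configurators on one benchmark and then select a winner or build a portfolio. They also report quantities other than averages. Call a measurable function $F(\theta,S)\in[0,1]$ a *statistic* if replacing one instance changes it by at most $1/m$.

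**Corollary 9.** *Run $\mathsf C^{(1)},\dots,\mathsf C^{(p)}$ on $S$ with independent seeds. Let $\tilde\theta$ consist of all $p$ outputs and an index in $[p]$ chosen by any rule from the profiles and outputs. Put $G_j=\mathsf{Gen}(\mathsf C^{(j)})$, and suppose that $g=\sum_jG_j\log(2/G_j)\le1$. Then for every problem and every statistic $F$,*

$$\mathbb E\,\big|F(\tilde\theta,S)-\mathbb E_{S'}F(\tilde\theta,S')\big|\lesssim\sqrt{g\log(2/g)},$$

*where $S'$ is a fresh training set.*

Nothing is assumed about why the individual configurators generalize. This is consistent with the negative result of [12], whose hypothesis concerns only i.i.d. data.

Finally, we show that the compression condition is easy to check for a real configurator.

**Proposition 10.** *Let $\Theta=[0,1]^n$. Suppose that a configurator draws at most $N$ candidate values in $[0,1]$, each for one parameter. Suppose that each draw has density at most $L$ given the training set and the earlier draws. Suppose that each output coordinate $j$ is either a value drawn for parameter $j$ or a member of a fixed finite set $V_j$. Put*

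$$\Lambda=\sum_{j=1}^n\log(|V_j|+LN).$$

*Then the configurator compresses to no instances and at most $\Lambda$ bits, and*

$$\mathsf{Gen}(\mathsf C)\le\sqrt{\frac{(\Lambda+1)\ln2}{2m}} .$$

SMAC as described in [2] draws numerical values either uniformly or from a Gaussian of standard deviation $0.2$, centered in $[0,1]$ and conditioned on that interval. So $L=4$ is valid, with defaults and categorical values placed in $V_j$. The surrogate, greedy search, racing and incumbent selection only choose among these values.

With numerical parameters and a budget of $N\ge2$ draws, its error is therefore $O(\sqrt{n\log N/m})$. The bound in [1] grows with the square root of the number of iterations, and it contains forest-size and mixing terms that do not vanish as $m$ grows. Ours has no such terms and is logarithmic in the budget, although it pays a factor $\sqrt n$.

## 4 Conclusion and Future Research

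On independent discrete instances, generalization for every metric, sublinear CMI, and sublinear distribution-dependent compression are the same property of a configurator. Any argument that proves the first, including a stability argument, also shows that the configurator compresses.

Our schemes need not be efficient. Their decoders use the instance distributions, so they do not show that a few instances suffice for training. It would be useful to know which configurators admit efficient decoders that use only a few fresh instances. We also leave open whether the factor $\log(2/G)$ in Theorem 5 is needed, and how to characterize generalization for the tuned metric alone.

## A Technical Lemmas

The lemmas here are versions of known results. We prove them in the forms we need.

### A.1 Poisson representation

Let $\lambda$ be a probability measure on $\Theta$. Let $R=\{(\theta_w,t_w)\}_{w\ge1}$ be a Poisson process on $\Theta\times(0,\infty)$ with intensity $\lambda\otimes\mathrm{Leb}$, indexed by increasing $t_w$. For a probability density $p$ with respect to $\lambda$, the *$p$-score* of point $w$ is $t_w/p(\theta_w)\in(0,\infty]$. The *$p$-winner* is the point with the smallest score. Finite scores are almost surely distinct.

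**Lemma 11** ([17, 18])**.** *The first coordinate of the $p$-winner has density $p$. Let $q$ be a density that is positive wherever $p$ is, and let $\varrho$ be the rank of the $p$-winner in increasing order of $q$-score. Then*

$$\mathbb E\log\varrho\le\mathsf{KL}(p\|q)+1.$$

*Proof.* The pairs $(\theta_w,t_w/p(\theta_w))$ with finite score form a Poisson process with intensity $p\lambda\otimes\mathrm{Leb}$. So the winner has first coordinate $\theta_*\sim p$ and an independent score $\xi\sim\mathrm{Exp}(1)$. Given these, the other points form the original process restricted to $\{t>\xi p(\theta)\}$.

The winner's $q$-score is $c=\xi p(\theta_*)/q(\theta_*)$, and the region $\{t<cq(\theta)\}$ has intensity $c$. Hence $\mathbb E[\varrho\mid\theta_*]\le1+p(\theta_*)/q(\theta_*)$. Two applications of Jensen's inequality give

$$\mathbb E\log\varrho\le\mathbb E_p\log(1+p/q)=\mathsf{KL}(p\|q)+\mathbb E_p\log(1+q/p)\le\mathsf{KL}(p\|q)+1.\qquad\square$$

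### A.2 Small-set expansion

Work on the support of $\mathcal D_1\otimes\dots\otimes\mathcal D_m$. Let $E_i$ average out coordinate $i$, and define

$$L_i=\mathrm{Id}-E_i,\qquad E_J=\prod_{i\in J}E_i,\qquad L_J=\prod_{i\in J}L_i,\qquad T_\rho=\prod_{i=1}^m(E_i+\rho L_i).$$

The next two lemmas are, up to constants, due to Keevash et al. [23].

**Lemma 12.** *Let $\rho=1/\sqrt5$. For every bounded function $F$ with values in a real Hilbert space $H$,*

$$\mathbb E\|T_\rho F\|^4\le\sum_{J\subseteq[m]}\mathbb E\Big[\big(\mathbb E[\|L_JF\|^2\mid S_J]\big)^2\Big].$$

*Proof.* For $m=1$, write $F=c+X$ with $c$ constant and $\mathbb EX=0$. Then $\|c+\rho X\|^2=\|c\|^2+Y$, where $Y=2\rho\langle c,X\rangle+\rho^2\|X\|^2$. We have

$$\mathbb EY=\rho^2\mathbb E\|X\|^2,\qquad\mathbb EY^2\le8\rho^2\|c\|^2\mathbb E\|X\|^2+2\rho^4\mathbb E\|X\|^4.$$

Therefore

$$\mathbb E\|c+\rho X\|^4\le\|c\|^4+10\rho^2\|c\|^2\mathbb E\|X\|^2+2\rho^4\mathbb E\|X\|^4\le(\mathbb E\|F\|^2)^2+\mathbb E\|X\|^4 .$$

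For $m>1$, let $T'$ be the product of the first $m-1$ factors of $T_\rho$. Applying the one-coordinate case to $T'F$ in the last coordinate gives

$$\mathbb E\|T_\rho F\|^4\le\mathbb E\|T'F\|^4_{L^2(\mathcal D_m;H)}+\mathbb E\|T'L_mF\|^4 .$$

Apply the induction hypothesis to the first term in the Hilbert space $L^2(\mathcal D_m;H)$. This gives the summands with $m\notin J$. Apply it to the second term for each fixed value of the last coordinate. This gives the summands with $m\in J$. □

**Lemma 13.** *Let $d\ge0$ be an integer. Let $B$ be a set of training sets with $\Pr[B\mid S_J=s_J]\le2^{-11d}$ for all $|J|\le d$ and all $s_J$. Then*

$$\langle\mathbf 1_B,T_{1/2}\mathbf 1_B\rangle\le2^{1-d}\Pr[B].$$

*Proof.* Let $f=\mathbf 1_B$, with orthogonal decomposition $f=\sum_{V\subseteq[m]}f_V$, where $f_V=L_VE_{V^c}f$. Then $T_\rho f_V=\rho^{|V|}f_V$. Also, $L_Jf_V$ equals $f_V$ if $J\subseteq V$ and is zero otherwise. With $\rho=1/\sqrt5$, set

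$$g=\sum_{|V|\le d}f_V,\qquad F=\sum_{|V|\le d}\rho^{-|V|}f_V,\qquad\Phi_J=\sum_{V\supseteq J,\ |V|\le d}\mathbb E[f_V^2\mid S_J].$$

Distinct supersets of $J$ differ outside $J$, so their components remain orthogonal given $S_J$. Consequently,

$$\mathbb E[(L_JF)^2\mid S_J]\le5^d\Phi_J,\qquad\Phi_J\le\mathbb E[(L_Jf)^2\mid S_J].$$

If $|J|>d$, then $\Phi_J=0$. If $|J|\le d$, expand $L_Jf=\sum_{J'\subseteq J}(-1)^{|J'|}E_{J'}f$. Since $0\le E_{J'}f\le1$, each term has conditional second moment at most $\Pr[B\mid S_{J\setminus J'}]\le2^{-11d}$. The triangle inequality gives $\Phi_J\le4^d2^{-11d}$. In addition,

$$\sum_J\mathbb E\Phi_J=\sum_{|V|\le d}2^{|V|}\|f_V\|_2^2\le2^d\|g\|_2^2 .$$

Since $T_\rho F=g$, Lemma 12 yields

$$\|g\|_4^4\le25^d\sum_J\mathbb E\Phi_J^2\le(200/2048)^d\|g\|_2^2\le8^{-d}\|g\|_2^2 .$$

By Hölder's inequality, $\|g\|_2^2=\langle f,g\rangle\le\Pr[B]^{3/4}\|g\|_4$. Raising this to the fourth power and substituting gives $\|g\|_2^2\le2^{-d}\Pr[B]$. Finally,

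$$\langle f,T_{1/2}f\rangle=\sum_V2^{-|V|}\|f_V\|_2^2\le\|g\|_2^2+2^{-d}\Pr[B]\le2^{1-d}\Pr[B].\qquad\square$$

### A.3 A compression bound

The following is the argument of Littlestone and Warmuth [10], adapted to expected sizes and to statistics.

**Lemma 14.** *Suppose that $\mathsf C$ has a scheme on $\mathcal P$ of size at most $\kappa m$, where $1/m\le\kappa\le1$. Then every statistic $F$ satisfies*

$$\mathbb E\,\big|F(\tilde\theta,S)-\mathbb E_{S'}F(\tilde\theta,S')\big|\lesssim\sqrt{\kappa\log(2/\kappa)} .$$

*Proof.* For each fixed pair $(J,a)$, let $\theta_{J,a}$ be the decoder's output on $(J,S_J,a,R)$, defined arbitrarily on unused messages. Put

$$X_{J,a}=F(\theta_{J,a},S)-\mathbb E[F(\theta_{J,a},S)\mid S_J,R].$$

The conditional expectation is within $|J|/m$ of $\mathbb E_{S'}F(\theta_{J,a},S')$. McDiarmid's inequality, applied given $(S_J,R)$, shows that $\mathbb Ee^{t|X_{J,a}|}\le2e^{t^2/(8m)}$ for all $t>0$.

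The weights $\omega(J,a)=\kappa^{|J|}e^{-\kappa m}/(2a^2)$ sum to at most 1. So the pair $(J_*,a_*)$ chosen by the encoder satisfies

$$\mathbb E\big[\omega(J_*,a_*)\,e^{t|X_{J_*,a_*}|}\big]\le2e^{t^2/(8m)} .$$

Jensen's inequality and optimization over $t$ give $\mathbb E|X_{J_*,a_*}|\le\sqrt{M/(2m)}$, where

$$M=\ln4+\kappa m+\mathbb E|J_*|\ln(1/\kappa)+2\,\mathbb E\ln a_*\lesssim\kappa m\log(2/\kappa).$$

The pair $(S,\theta_{J_*,a_*})$ has the same law as $(S,\tilde\theta)$. Adding $\mathbb E|J_*|/m\le\kappa$ completes the proof. □

## B Proofs of the Main Results

### B.1 Step 1: From generalization to information

Fix two training sets $s^0,s^1$. Let $U$ be uniform and $\tilde\theta\sim\mathsf C(s^U)$. For nonempty $V\subseteq[m]$ and $i\in V$, let $\gamma_i(\tilde\theta,U_{V^c})\in\{0,1\}$ be a most likely value of $U_i$ given $(\tilde\theta,U_{V^c})$. Define

$$b_i(V)=2\Pr[\gamma_i=U_i]-1,\qquad b(V)=\frac1{|V|}\sum_{i\in V}b_i(V).$$

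**Lemma 15.** *We have $\mathsf I(U;\tilde\theta)\le\sum_{v=1}^m\max_{|V|=v}b(V)$.*

*Proof.* The binary entropy of $x$ is at least $2\min\{x,1-x\}$, so $\mathsf I(U_i;\tilde\theta\mid U_{V^c})\le b_i(V)$. Choose $i\in V$ with $b_i(V)\le b(V)$. The chain rule gives

$$\mathsf I(U_V;\tilde\theta\mid U_{V^c})\le b(V)+\mathsf I(U_{V\setminus\{i\}};\tilde\theta\mid U_{V^c\cup\{i\}}).$$

Iterate from $V=[m]$ until $V$ is empty. □

**Lemma 16.** *With $G=\mathsf{Gen}(\mathsf C)$, every problem satisfies $\mathsf{CMI}(\mathsf C,\mathcal P)\le2Gm\ln(e/G)$.*

*Proof.* Fix $s^0,s^1,V$ and a value $x$ of $U_{V^c}$. Build a new problem on the instance set $[m]\times\{0,1\}$, in which $(i,z)$ has the profile of $s^z_i$. For $i\in V$, let $\mathcal D_i$ be uniform on $\{(i,0),(i,1)\}$. For $i\notin V$, let it be the point mass at $(i,x_i)$. Use the metric

$$u(\theta,(i,z))=\mathbf 1\{i\in V\text{ and }\gamma_i(\theta,x)=z\}.$$

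For $i\in V$, its mean under $\mathcal D_i$ is $1/2$ at every $\theta$. Averaging over a uniform $x$, we obtain

$$G\ge\mathbb E[\hat l(\tilde\theta)-l(\tilde\theta)]=\frac{|V|\,b(V)}{2m}.$$

Lemma 15 now gives

$$\mathsf I(U;\tilde\theta)\le\sum_{v=1}^m\min\Big\{1,\frac{2Gm}v\Big\}\le2\int_0^m\min\Big\{1,\frac{Gm}v\Big\}\,dv=2Gm\ln(e/G).$$

Average this bound over $s^0,s^1$. □

### B.2 Step 2: Fixing the randomness

Fix a problem with CMI $K$, and consider only training sets of positive probability. Let $\lambda$ be the marginal law of $\tilde\theta$. Each $\mathsf C(s)$ has a density $p_s$ with respect to $\lambda$.

Take the seed $R$ to be the Poisson process of Appendix A.1, independent of all training data. Let $W_R(s)$ be the index of the $p_s$-winner. There are countably many $s$, so $W_R$ is almost surely defined on all of them. By Lemma 11, $\theta_{W_R(s)}$ has law $\mathsf C(s)$.

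Given $S^0,S^1$, put

$$q=2^{-m}\sum_{x\in\{0,1\}^m}p_{S^x}.$$

Let $\varrho$ be the rank of $W_R(S^U)$ in order of $q$-score. Since $K=\mathbb E\,\mathsf{KL}(p_{S^U}\|q)$, Lemma 11 gives

$$\mathbb E\log\varrho\le K+1.\tag{2}$$

The ordering by $q$-score depends on $(R,S^0,S^1)$ but not on $U$. It is used only in the analysis, and the decoder does not need it.

### B.3 Step 3: Finding the retained instances

*Proof of Theorem 6.* For a fixed seed $R$, write

$$\pi_R(w\mid J,s_J)=\Pr_S[W_R(S)=w\mid S_J=s_J].$$

Let $D_R(s)$ be the least integer $d\ge0$ for which some $J$ satisfies

$$|J|\le d\qquad\text{and}\qquad\pi_R(W_R(s)\mid J,s_J)\ge2^{-11d}.\tag{3}$$

Taking $J=[m]$ shows that $D_R(s)\le m$.

**The scheme.** The encoder picks the first set $J$, in a fixed order, that satisfies (3) with $d=D_R(s)$. It lists the indices $w$ of positive probability by decreasing $\pi_R(w\mid J,s_J)$, breaking ties by index. It sends the position $a$ of $W_R(s)$ in that list.

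The decoder builds the same list, recovers $W_R(s)$, and returns $\theta_{W_R(s)}$. This has the required law. By (3), $|J|\le D_R(s)$ and $\log a\le11D_R(s)$. It remains to prove that $\mathbb E D_R(S)\le\bar K$.

**Few collisions.** Fix $R$ and $d\ge0$. Define the disjoint sets

$$B_w=\{s:\ W_R(s)=w,\ D_R(s)>d\}.$$

Consider any $J$ with $|J|\le d$ and any $s_J$. If no extension of $s_J$ lies in $B_w$, then $\Pr[B_w\mid S_J=s_J]=0$. If some extension does, then (3) fails for that extension, so

$$\Pr[B_w\mid S_J=s_J]\le\pi_R(w\mid J,s_J)<2^{-11d}.$$

Thus Lemma 13 applies to every $B_w$.

Let $x_w=\Pr_U[S^U\in B_w]$, a function of $(S^0,S^1)$. Let $U'$ be an independent copy of $U$. Independently in each position, $S^{U'}$ copies $S^U$ with probability $1/2$ and is otherwise a fresh draw. Hence

$$\mathbb E_{S^0,S^1}\sum_wx_w^2=\sum_w\langle\mathbf 1_{B_w},T_{1/2}\mathbf 1_{B_w}\rangle\le2^{1-d}.\tag{4}$$

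**A tail bound.** Put $M_d=2^d/(d+1)^4$. Given $(R,S^0,S^1)$, at most $M_d$ indices have $q$-rank at most $M_d$, and this set of indices does not depend on $U$. By Cauchy–Schwarz and (4),

$$\Pr[D_R(S^U)>d,\ \varrho\le M_d]=\mathbb E\sum_{w:\ \mathrm{rank}(w)\le M_d}x_w\le\sqrt{M_d\,2^{1-d}}=\frac{\sqrt2}{(d+1)^2}.$$

The pair $(R,S^U)$ has the same law as $(R,S)$. Summing over $d\ge0$ therefore gives

$$\mathbb E D_R(S)\le3+\mathbb E\,\#\{d\ge0:M_d<\varrho\}.$$

Let $z=\log\varrho$. The condition $M_d<\varrho$ says that $d<z+4\log(d+1)$. Since $4\log(d+1)\le d/2+9$ for all $d\ge0$, it implies $d<2z+18$, and hence $d<z+4\log(2z+19)$.

The number of such $d$ is at most $z+4\log(2z+19)+1$, an increasing concave function of $z$. Jensen's inequality and (2) now yield

$$\mathbb E D_R(S)\le K+4\log(2K+21)+5=\bar K.\qquad\square$$

### B.4 Step 4: Putting things together

*Proof of Theorem 5.* Theorem 6 and Lemma 16 give

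$$\mathsf{Comp}(\mathsf C)+1\lesssim mG\log(2/G)+1.$$

By (1), the additive constant can be absorbed. This proves the second inequality.

The first inequality is trivial if $\kappa=1$. Otherwise, every problem has a scheme of size at most $\mathsf{Comp}(\mathsf C)+1=\kappa m$. Apply Lemma 14 to the statistic $F(\theta,S)=\hat l(\theta)$. □

### B.5 Proof of Theorem 8

In the setting of Lemma 15, fix $V$ and $U_{V^c}$. The average profile has the form $f+\sum_{i\in V}\sigma_ig_i$ with $\sigma_i=2U_i-1$. So $b(V)\le\mathsf{Adv}_{|V|}$, and every problem satisfies

$$\mathsf{CMI}(\mathsf C_m,\mathcal P)\le\sum_{d=1}^m\mathsf{Adv}_d.\tag{5}$$

We next prove that for all $d,r\ge1$,

$$\mathsf{Adv}_d\le\mathsf{Gen}^{\rm iid}(\mathsf C_r)+2r^2/d.\tag{6}$$

We may assume $d>2r^2$. Fix $f,g_i,\gamma_i$ as in the definition of $\mathsf{Adv}_d$, and let $\alpha$ be the value they attain. For $x\in\{\pm1\}^d$, write $f_x=f+\sum_ix_ig_i$. Define an i.i.d. problem $\mathcal P_x$ whose instances are uniform on $[d]$. Instance $i$ has profile $f_x-2rx_ig_i$, and the metric is

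$$u(\theta,i)=\frac{1-x_i\gamma_i(\theta)}2 .$$

Draw $x$ uniformly. Then draw training instances $i_1,\dots,i_r$ and a fresh instance $i_0$. Since $\mathsf C_r$ is symmetric,

$$\mathsf{Gen}^{\rm iid}(\mathsf C_r)\ge\mathbb E[u(\tilde\theta,i_1)-u(\tilde\theta,i_0)].$$

The $r+1$ instances are distinct except with probability $\eta\le r^2/d$. When they are distinct, the average training profile is $f_\sigma$, where $\sigma$ is $x$ with coordinates $i_1,\dots,i_r$ flipped. Given the instances, $\sigma$ is uniform. Moreover, $x_{i_1}=-\sigma_{i_1}$ and $x_{i_0}=\sigma_{i_0}$, so

$$u(\tilde\theta,i_1)-u(\tilde\theta,i_0)=\tfrac12\big(\sigma_{i_1}\gamma_{i_1}(\tilde\theta)+\sigma_{i_0}\gamma_{i_0}(\tilde\theta)\big).$$

Given distinctness, each of $i_0,i_1$ is still uniform, so this has conditional mean $\alpha$. Therefore

$$\mathsf{Gen}^{\rm iid}(\mathsf C_r)\ge(1-\eta)\alpha-\eta\ge\alpha-2\eta,$$

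which proves (6). The problem $\mathcal P_x$ has finitely many bounded profiles, so they can be rescaled into $[0,1]$ if $\mathsf O$ is affine invariant.

Now (6) gives $1\Rightarrow2$, by letting $d\to\infty$ and then $r\to\infty$. Inequality (5) gives $2\Rightarrow3$, Theorem 6 gives $3\Rightarrow4$, and Theorem 5 gives $4\Rightarrow5$. The implication $5\Rightarrow1$ is immediate.

Finally, (5) and (6) bound the CMI by $m\,\mathsf{Gen}^{\rm iid}(\mathsf C_r)+2r^2\ln(em)$. Theorem 6 turns this into the stated bound on $\mathsf{Comp}(\mathsf C_m)$. □

### B.6 Proofs for Section 3.3

*Proof of Corollary 9.* The $p$ outputs are independent given $(S^0,S^1,U)$. So the CMI of their tuple is at most the sum of their CMIs, as observed in [11]. The selected index adds at most $\log p$.

By (1), $\log p\le p\lesssim mg$. Lemma 16 thus bounds the total CMI by $O(mg)$, and Theorem 6 gives a scheme of size $O(mg)$. Apply Lemma 14 with $\kappa=\min\{1,Cg\}$ for a large universal constant $C$. □

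*Proof of Proposition 10.* This is a max-information argument in the sense of [9]. Fix the training set $s$. Necessarily $L\ge1$, so we may pad the run to exactly $N$ draws with uniform ones. By successive conditioning, any $k$ distinct draws have joint density at most $L^k$.

Take a union bound over the source of each output coordinate. Each source is a draw index or an element of $V_j$, and different coordinates use different draws. As measures,

$$\mathsf C(s)\le\bigotimes_{j=1}^n\Big(\sum_{v\in V_j}\delta_v+LN\cdot\mathrm{Leb}\Big)=2^\Lambda\nu,$$

where $\nu$ is a probability measure that does not depend on $s$.

Let the seed be an i.i.d. sequence from $\nu$, together with uniform variables for rejection sampling. The index $a$ of the first accepted sample has mean $2^\Lambda$. Hence $\mathbb E\log a\le\Lambda$, and no instances are retained.

The same domination and Hoeffding's lemma give

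$$\mathbb Ee^{t|\hat l(\tilde\theta)-l(\tilde\theta)|}\le2^{\Lambda+1}e^{t^2/(8m)}.$$

Apply Jensen's inequality and optimize over $t$. □

## C Examples

### C.1 Tightness

**Bits.** Let profiles be bits. Form $k\le m$ disjoint blocks of $\lfloor m/k\rfloor$ positions, and output the majority of each block. Then $\mathsf{Comp}\le k$.

Take fair bits, with each instance labeled by its position. Let the metric indicate agreement with the majority reported for that block. A sum of $h$ random signs has expected absolute value of order $\sqrt h$, so $G\gtrsim\sqrt{k/m}$. The first inequality of Theorem 5 is therefore tight up to its logarithm.

**Instances.** Let profiles be integers, and output the first $k$ of them. Then $\mathsf{CMI}\le k$, $\mathsf{Comp}\le k$, and $G\le k/m+m^{-1/2}$.

Take instances uniform on $[q]$, each equal to its profile. The entropy of a positive integer $a$ is at most $2\,\mathbb E\log a+1$. Comparing the entropy of the output with that of the message, given $R$, yields

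$$k\log q\le m+\mathbb E|J|\log q+2\,\mathbb E\log a+1.$$

As $q\to\infty$, any scheme with a bounded number of bits needs $k-o(1)$ instances. So $\mathsf{Comp}=k$, and the coefficient of $K$ in the instance bound of Theorem 6 is optimal. For $k\ge\sqrt m$ we also have $\kappa\gtrsim G$, so the second inequality of Theorem 5 is tight up to its logarithm.

### C.2 The assumptions are needed

**Testing only the tuned metric.** Let each profile contain a feature bit and the function $u(\cdot,I)$. Form $\theta\in\{0,1\}^m$ by flipping each feature bit independently with probability $1/4$. Return $\theta$ if $\hat l(\theta)=0$, and a fixed default otherwise.

Given $\theta$, the instances are independent, and the law of $I_i$ is at least $\mathcal D_i/3$. So $\theta$ is returned with conditional probability at most $e^{-ml(\theta)/3}$. Its contribution to the expected error is at most $\sup_{x\ge0}xe^{-mx/3}=O(1/m)$. The error for the tuned metric is thus $O(m^{-1/2})$ on every problem.

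However, if $u\equiv0$ and the features are fair bits, the output agrees in expectation with $3/4$ of the training features and with half of the fresh ones. By Lemma 14, every scheme has size $\Omega(m)$.

**Testing only i.i.d. problems.** This example uses the order of a sample as a source of randomness, an idea also used in [12]. Let profiles be real numbers, and output their ranking, with ties broken at random. On an i.i.d. problem, the ranking is independent of the multiset of instances. Hence $\mathsf{Gen}^{\rm iid}\le1/(2\sqrt m)$.

For fair bits, predict that position $i$ holds a 1 exactly when its rank exceeds $m/2$. The expected accuracy is $1-O(m^{-1/2})$ on the training set and $1/2$ on a fresh one. This accuracy is a statistic, so Lemma 14 again forces size $\Omega(m)$.

**Using one decoder for all distributions.** Let $m$ be even and let $q\ge\max\{m,2^{10}\}$ be a prime power. Take a Reed–Solomon code over $\mathbb F_q$ of length $m$ and dimension $m/2$. Output the profile vector if it is a codeword, and a default otherwise.

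Distinct codewords differ in more than $m/2$ positions. So selectors $U$ producing distinct codewords $s^U$ have pairwise negative inner products when written as sign vectors. There are at most $m+1$ such vectors in $\mathbb R^m$. Hence $\mathsf{CMI}\le\log(m+2)$ on every problem, and $\mathsf{Gen}\to0$ by Theorems 5 and 6.

A decoder and seed law shared by all problems on the instance set $\mathbb F_q$ must handle a point mass at each of the $q^{m/2}$ codewords. For a fixed seed, messages with $|J|+\log a\le m/4$ produce at most

$$2^mq^{m/4}2^{m/4}\le q^{m/2}/2$$

outputs. Some codeword therefore requires expected size at least $m/8$.
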